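# CFOF Is Concentration Free on Fractals: A Marstrand Theorem for Nearest Neighbor Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Concentration Free Outlier Factor (CFOF) is known to resist concentration when its resolution $\varrho$ is fixed and the dimensionality grows. We ask what happens when the distribution is fixed and $\varrho\to0$. On manifolds of every dimension the scores concentrate. Our main result is a converse: if the scores concentrate, then the distribution has a flat tangent measure at almost every point where the masses of small balls grow regularly. Hence CFOF is concentration free on all regular data of non-integer dimension, even on the real line. This extends Marstrand's density theorem to a hypothesis that involves only nearest neighbor ranks. The proof rests on a rigidity theorem for measures in which any two points assign each other the same rank. We also obtain a bound for finite datasets that does not depend on their size, and an exact dichotomy for self-similar data.

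**Keywords:** outlier detection, concentration of scores, hubness, intrinsic dimensionality, tangent measures.

## 1 Introduction

Reverse nearest neighbor methods regard a point as anomalous when few other points list it among their neighbors. The CFOF score of Angiulli [1] is the smallest neighborhood width at which a point is listed by a fraction $\varrho$ of the data. The parameter $\varrho$ acts as a resolution, and the fast-CFOF algorithm of [1] evaluates many resolutions in one pass.

The central result of [1] is that, for fixed $\varrho$ and i.i.d. coordinates of kurtosis greater than one, the scores do not concentrate as the dimensionality grows. The underlying reason is hubness, the uneven distribution of reverse neighbor counts. Hubness has been attributed to high intrinsic dimensionality [2, 11, 13] and to boundaries and density gradients [8]. In fixed dimension, in the interior of a continuous density, the degrees of the $k$-nearest neighbor graph are asymptotic to $k$ [15]. A footnote of [1] points to the limit $\varrho\to0$ on unbounded samples as the only way to force CFOF to concentrate.

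In this work we ask when that limit actually forces it: *on which fixed distributions does CFOF concentrate at fine resolution?* Real data often have non-integer intrinsic dimension [4], so the case of densities does not settle the matter.

We show that the answer depends on flatness, however small the dimension is.

- On mixtures of densities on manifolds, CFOF concentrates (Theorem 2.4).
- Conversely, concentration forces a flat tangent measure at almost every point of regular growth (Theorem 3.11). In particular, if balls have mass comparable to $r^\alpha$ and $\alpha$ is not an integer, then every sufficiently wide window of resolutions contains one at which the scores are spread out.
- The last statement holds for finite datasets, with constants independent of their size (Theorem 3.13).
- For the natural measure of a self-similar set with the open set condition, CFOF concentrates exactly when the set has positive volume in its affine hull (Theorem 3.14).

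The closest earlier work is in geometric measure theory. Marstrand [9] proved that if $\mu(B(x,r))/r^\alpha$ has a positive finite limit on a set of positive measure, then $\alpha$ is an integer. Our results contain this theorem. Chousionis, Prat and Tolsa [3] replaced the limit by a comparison between the radii $r$ and $2r$. Such hypotheses lead to *uniformly distributed* measures, in which balls of equal radius centered on the support have equal mass. Kirchheim and Preiss [7] showed that these are supported on analytic varieties.

Ranks do not determine radii, and they lead only to the weaker identity
$$\nu(B(x,|x-y|))=\nu(B(y,|x-y|))\qquad(x,y\in\operatorname{supp}\nu).$$
We call such measures *reciprocal*. They need not be uniformly distributed: take two distant coaxial circles of equal mass and different radii. Our main tool is that every regular reciprocal measure has a flat weak tangent (Theorem 3.10). To our knowledge, neither this class of measures nor the question above has been studied. The blow-up framework is due to Preiss [12], and the use of radial convolutions that are constant on the support follows [7].

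Section 2 defines the score and treats manifolds. Section 3 proves the concentration free property. Section 4 shows that the hypotheses are needed, and Section 5 concludes.

## 2 The CFOF score at fine resolution

We first define the score for a general distribution (Section 2.1). We then relate it to hubness (Section 2.2) and consider data on manifolds (Section 2.3).

### 2.1 Definition

We write $B(x,r)$ and $U(x,r)$ for closed and open Euclidean balls. Let $\nu$ be a Radon measure on $\mathbb R^d$. For $0<s<\nu(\mathbb R^d)$ put
$$r_s(y)=\min\{r\ge0:\nu(B(y,r))\ge s\}.$$
This function is $1$-Lipschitz in $y$.

**Definition 2.1 (Neighbor rule and CFOF score).** A *neighbor rule at level $s$* is a Borel function $K_s(y,x)\in[0,1]$ that equals $1$ when $|x-y|<r_s(y)$, equals $0$ when $|x-y|>r_s(y)$, and satisfies $\int K_s(y,x)\,d\nu(x)=s$ for $\nu$-a.e. $y$. The *reverse neighbor count* is
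$$N_s(x)=\int K_s(y,x)\,d\nu(y).$$
For a probability measure $\mu$, fix rules that are jointly Borel and nondecreasing in $s$, and put $N_s=1$ for $s\ge1$. For $\varrho\in(0,1)$ define
$$\mathrm{CFOF}_\varrho(x)=\inf\{s>0:N_s(x)\ge\varrho\}.$$

The only freedom in a rule is the treatment of ties, and our results hold for every choice. For a dataset of $n$ points, let $\mu$ be the empirical measure. If $x$ is the $k$th neighbor of $y$, set $K_s(y,x)=\min\{1,(ns-k+1)_+\}$. Then the hard-CFOF score of [1] is $\lceil n\,\mathrm{CFOF}_\varrho\rceil/n$.

**Definition 2.2 (Concentration).** CFOF is *$\varepsilon$-concentrated at $\varrho$* if there is $c>0$ with
$$\mu\{x:|\mathrm{CFOF}_\varrho(x)/c-1|>\varepsilon\}\le\varepsilon .$$
It *concentrates on $\mu$* if, for each $\varepsilon>0$, this holds for all sufficiently small $\varrho$.

CFOF is *$\varepsilon$-concentration free on a range $J\subset(0,1)$* if every window $[\varrho_0,\varrho_0/\varepsilon]\subset J$ contains a resolution at which it is not $\varepsilon$-concentrated. It is *concentration free on $\mu$* if this holds for $J=(0,1)$ and some $\varepsilon\in(0,1)$.

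Concentration is the relative notion of [1], with $\varrho\to0$ in place of $d\to\infty$. Being concentration free is stronger than failing to concentrate.

### 2.2 Relationship with the hubness phenomenon

Since $\int N_s\,d\mu=s$ for $s<1$, we can measure hubness by
$$H(s)=\int(N_s/s-1)_+\,d\mu=\int(1-N_s/s)_+\,d\mu\le1 .$$

**Lemma 2.3.** *There is $\gamma=\gamma(d)$ such that the following hold.*

1. *$N_s\le\gamma s$ everywhere.*
2. *If CFOF is $\varepsilon$-concentrated at $\varrho$ and $\varepsilon\le1/10$, then $H((1-5\varepsilon)\varrho)\le(10+\gamma)\varepsilon$.*
3. *If $H(s)\to0$ as $s\to0$, then $\mathrm{CFOF}_\varrho/\varrho\to1$ in probability as $\varrho\to0$.*

*Proof.* (1) This is Stone's cone argument [14]. Cover $\mathbb R^d\setminus\{x\}$ by $\gamma-1$ cones with apex $x$ and angular diameter below $60^\circ$. If $K_s(y,x)>0$, then $U(y,|x-y|)$ has mass at most $s$. This ball contains all points of the cone of $y$ that are no farther from $x$ than $y$ is. So each cone contributes at most $s$ to $N_s(x)$, and so does the point $y=x$.

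(2) On a set of measure at least $1-\varepsilon$ we have $N_{c(1-2\varepsilon)}<\varrho\le N_{c(1+2\varepsilon)}$. Integrating the second inequality gives $c(1+2\varepsilon)\ge(1-\varepsilon)\varrho$. Hence $c(1-2\varepsilon)\ge s$, where $s=(1-5\varepsilon)\varrho$. On that set we therefore have $N_s/s<\varrho/s\le1+10\varepsilon$. On its complement we use (1).

(3) For each $\eta\in(0,1)$, we have $N_{(1-\eta)\varrho}<\varrho<N_{(1+\eta)\varrho}$ with probability tending to one. ∎

### 2.3 Behavior on manifolds

The next result is elementary. For continuous densities it is the population counterpart of the degree estimates in [15].

**Theorem 2.4.** *Suppose that, for $\mu$-a.e. $x$, the ratio $\mu(B(x,r))/r^\alpha$ has a positive finite limit as $r\to0$, for some $\alpha=\alpha(x)>0$ in a fixed countable set. Then CFOF concentrates on $\mu$.*

*Proof.* Fix $\eta>0$. Almost every point lies in one of the countably many sets
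$$G=\{y:\theta r^\alpha\le\mu(B(y,r))\le(1+\eta)\theta r^\alpha\text{ for }0<r<1/n\},\qquad\theta\in\mathbb Q_{>0},\ n\in\mathbb N.$$
By the Besicovitch density theorem, almost every $x\in G$ is a density point of $G$. Fix such an $x$, and for small $s$ define $t$ by $(1+\eta)^2\theta t^\alpha=s$. Each $y\in G\cap B(x,t)$ has $r_s(y)>t$. Hence
$$N_s(x)\ge\mu(G\cap B(x,t))\ge(1-o(1))\,s/(1+\eta)^2.$$
Thus $\liminf_{s\to0}N_s/s\ge1$ almost everywhere. By dominated convergence $H(s)\to0$, and Lemma 2.3 applies. ∎

The hypothesis holds for every countable mixture of densities on $C^1$ submanifolds of positive dimensions.

## 3 Concentration free property of CFOF on fractal data

Section 3.1 collects facts about blow-ups. Section 3.2 shows that the absence of hubs produces a reciprocal measure, and Section 3.3 extracts a flat measure from it. Sections 3.4 and 3.5 draw the consequences for CFOF.

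### 3.1 Preliminaries

Convergence of measures is tested against compactly supported continuous functions. We write $\nu(x+\lambda\,\cdot)$ for the measure $S\mapsto\nu(x+\lambda S)$.

**Definition 3.1 (Regular growth).** Let $0<a\le b$ and $A\ge1$. A measure $\nu$ satisfies the growth condition at $x$, for radii $0<r\le R$, if $\nu(B(x,r))>0$ and
$$A^{-1}(R/r)^a\le\frac{\nu(B(x,R))}{\nu(B(x,r))}\le A(R/r)^b.\tag{G}$$
It has *regular growth at $x$* if (G) holds for all sufficiently small radii, with constants that may depend on $x$. A nonzero measure is *regular* if (G) holds with common constants at all points of its support and for all radii.

Up to the constant $A$, condition (G) says that the expansion dimension [5] lies between $a$ and $b$. A regular measure has infinite mass and no atoms. We use two standard facts.

- **(F1)** Let $x_j\to x$, and let $\nu_j$ satisfy (G) at $x_j$, with fixed constants, on ranges of radii that exhaust $(0,\infty)$. If $\nu_j(B(x_j,1))$ stays between two positive constants, then a subsequence has a nonzero limit. Every nonzero limit satisfies (G) at $x$ for all radii, so its support contains $x$.
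- **(F2)** If $\nu_j\to\nu$, then every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_j$.

For (F1), pass to the limit at radii whose spheres are null, and then use right continuity in the radius.

The set $\operatorname{Tan}(\mu,x)$ of *tangent measures* consists of the nonzero limits of $c_j\mu(x+\lambda_j\,\cdot)$ with $c_j>0$ and $\lambda_j\downarrow0$. A *weak tangent* of a regular measure $\nu$ is a nonzero limit of $c_j\nu(x_j+\lambda_j\,\cdot)$, where $x_j\in\operatorname{supp}\nu$ and $c_j,\lambda_j>0$ are arbitrary. By (F1) and (F2), weak tangents are regular with the same constants. By (F2) and a diagonal argument, their own weak tangents are weak tangents of $\nu$.

A measure is *flat* if it is a positive multiple of Lebesgue measure on a linear subspace of some dimension $m\ge1$. If it satisfies (G) for all radii, then $a\le m\le b$.

**Lemma 3.2.** *For $\mu$-a.e. $x$ at which $\mu$ has regular growth, every $\nu\in\operatorname{Tan}(\mu,x)$ is regular with the constants of $x$, and all its weak tangents belong to $\operatorname{Tan}(\mu,x)$.*

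*Proof.* We use the following theorem of Preiss [12] (see [10, Theorem 14.16]): for $\mu$-a.e. $x$, if $\nu\in\operatorname{Tan}(\mu,x)$ and $y\in\operatorname{supp}\nu$, then $\nu(y+\cdot)\in\operatorname{Tan}(\mu,x)$. By (F1), all tangent measures at $x$ satisfy (G) at the origin. Hence $\nu$ satisfies it at every such $y$. Finally, $\operatorname{Tan}(\mu,x)$ is closed under dilations, positive multiples and nonzero limits. ∎

### 3.2 From the absence of hubs to reciprocity

**Definition 3.3 (Hub free and reciprocal measures).** A regular measure $\nu$ is *hub free* if, for a.e. $s>0$, it has a neighbor rule at level $s$ with $N_s\le s$ almost everywhere. A measure $\nu$ is *reciprocal* if
$$\nu(U(x,|x-y|))\le\nu(B(y,|x-y|))\quad\text{for all }x,y\in\operatorname{supp}\nu.$$

The open and closed balls allow for ties. They also make reciprocity pass to weak tangents, by (F2) and the semicontinuity of the masses of open and compact sets.

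**Lemma 3.4.** *Let $\nu_j$ be finite measures with neighbor rules $K_s^j$ and counts $N^j_s$, converging to a regular measure $\nu$. Suppose that, for every $L>1$,*
$$\int_{1/L}^L\int_{B(0,L)}(N_s^j-s)_+\,d\nu_j\,ds\to0 .$$
*Then $\nu$ is hub free.*

*Proof.* Along a subsequence, the inner integral tends to zero for a.e. $s$ and every $L$. Discard the countably many $s$ for which the set $\{(y,x):\nu(U(y,|x-y|))=s\}$ has positive $\nu\otimes\nu$ measure. Fix one of the remaining $s$. A further subsequence of $\pi_j=K^j_s\,\nu_j\otimes\nu_j$ converges to a measure $\pi=K\,\nu\otimes\nu$ with $0\le K\le1$.

If $|x-y|<r_s(y)$, then $\nu(B(y,t))<s$ for some $t>|x-y|$. So $K^j_s=1$ on a fixed neighborhood of $(y,x)$ for all large $j$. If $|x-y|>r_s(y)$, then $\nu(U(y,|x-y|))>s$ except on a null set of pairs. In that case $K^j_s=0$ on a fixed neighborhood for all large $j$. Hence $K$ has the values required of a neighbor rule, after a change on a null set.

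Since $\nu$ has infinite mass, the radii $r_s$ of the measures $\nu_j$ are locally bounded, uniformly for large $j$. Thus the first marginals $s\nu_j$ of $\pi_j$ converge to the first marginal of $\pi$, which is therefore $s\nu$. The second marginal of $\pi$ is at most $s\nu$, by lower semicontinuity and the choice of $s$. ∎

A one-way neighbor relation always points from a larger radius $r_s$ to a smaller one. Such relations cannot circulate, so they must create hubs. The next proof makes this quantitative.

**Theorem 3.5.** *Every regular hub free measure has a reciprocal weak tangent.*

*Proof.* Suppose that $\nu$ has none. Let $E=\operatorname{supp}\nu$, and assume $0\in E$. The positive constants $c,C$ below depend only on $\nu$.

*Step 1: one-way relations occur everywhere.* For $p\in E$ put $\rho=\rho_p=r_1(p)$, so that $1\le\nu(B(p,\rho))\le A2^b$. We claim that there is $\delta\in(0,1)$ such that every $p\in E$ admits $x,y\in E\cap B(p,\rho/\delta)$ with
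$$t:=|x-y|\ge4\delta\rho,\qquad\nu(U(x,t-3\delta\rho))\ge\nu(B(y,t+3\delta\rho))+\delta.\tag{1}$$

Otherwise, take a point $p_j$ that fails for $\delta=1/j$, and a subsequential limit $\nu'$ of $\nu(p_j+\rho_{p_j}\cdot)$. Since $\nu'$ is not reciprocal, there are $x,y\in\operatorname{supp}\nu'$ and $\eta>0$ with
$$\nu'(U(x,|x-y|-\eta))>\nu'(B(y,|x-y|+\eta))+\eta.$$
By (F2) and semicontinuity, $p_j$ then satisfies (1) for large $j$, a contradiction.

Let $I_p$ be the open interval of length $\delta$ with left endpoint $\nu(B(y,t+3\delta\rho))$. For $s\in I_p$, $x'\in B(x,\delta\rho)$ and $y'\in B(y,\delta\rho)$, the Lipschitz property gives
$$r_s(x')<t-2\delta\rho\le|x'-y'|\le t+2\delta\rho<r_s(y').\tag{2}$$
In particular, $\log(r_s(y')/r_s(x'))\ge2\delta^2$. By (G), both small balls have mass at least $c$. Also by (G), all the $I_p$ lie in one compact interval $W\subset(0,\infty)$, which we take to contain $1$.

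*Step 2: one-way relations are rare.* For large $L$ define
$$J_s=\iint\mathbf 1\{|x|\le L,\ r_s(x)<|x-y|<r_s(y)\}\,\log\frac{r_s(y)}{r_s(x)}\,d\nu(x)\,d\nu(y).$$
For $x\in E\cap B(0,3L)$ we have $cL^a\le\nu(B(x,4L))\le CL^b$. With $\theta=a/(2b)$, condition (G) then gives $\nu(B(x,L^{1-\theta}))\ge cL^{a/2}$ and $\nu(B(x,L^{-b/a}))\le CL^{-a}$. So, for all large $L$,
$$L^{-b/a}\le r_s(x)\le L^{1-\theta}\qquad(s\in W,\ x\in E\cap B(0,3L)).\tag{3}$$

Fix $s\in W$ and a rule $K$ at level $s$ with $N_s\le s$. Suppose that $x,y\in E$, that $K(y,x)>0$, and that one of the two points lies in $B(0,2L)$. Then $|y|\le3L$, since otherwise (3), applied with $|y|/3$ in place of $L$, would give $r_s(y)<|x-y|$. Therefore $|x-y|\le L^{1-\theta}$, and both points lie in $B(0,3L)$.

Let $\chi$ be a $(1/L)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(0,L)$ and to $0$ outside $B(0,2L)$. Put $\psi=\log(L/r_s)$ and $g=\chi\psi$. By (3), $0\le\psi\le C\log L$ on $E\cap B(0,3L)$. Since $N_s\le s$,
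$$\iint K(y,x)\,(g(x)-g(y))\,d\nu\,d\nu=\int g\,(N_s-s)\,d\nu\le0 .$$
Add the same inequality with the variables exchanged. With $D(y,x)=K(y,x)-K(x,y)$, we obtain
$$\iint_{B(0,3L)^2}D(y,x)\big[\chi(x)(\psi(x)-\psi(y))+\psi(y)(\chi(x)-\chi(y))\big]\,d\nu\,d\nu\le0 .$$

If $r_s(x)<r_s(y)$, then $K(x,y)>0$ implies $K(y,x)=1$, so $D(y,x)\ge0$. By antisymmetry, $D(y,x)(\psi(x)-\psi(y))\ge0$ for all pairs. The first term thus contributes at least $J_s$. In the second term we have $|\chi(x)-\chi(y)|\le L^{-\theta}$ wherever $D\ne0$, and $|D|$ has integral at most $2s\,\nu(B(0,3L))$. Hence
$$\int_WJ_s\,ds\le CL^{-\theta}\log L\;\nu(B(0,3L)).\tag{4}$$

*Step 3: conclusion.* By the Vitali covering lemma, choose disjoint balls $B(p,2\rho_p/\delta)$, with $p\in E\cap B(0,L/2)$, whose fivefold enlargements cover $E\cap B(0,L/2)$. Each enlargement has mass at most $C$, so there are at least $c\,\nu(B(0,L/2))$ balls. By (3), they lie in $B(0,L)$ when $L$ is large. By (2), each contributes at least $c$ to $\int_WJ_s\,ds$. Since $\nu(B(0,3L))\le C\nu(B(0,L/2))$, this contradicts (4) as $L\to\infty$. ∎

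### 3.3 Rigidity of reciprocal measures

Call a measure on $\mathbb R^m$ *thick* if it is regular and reciprocal, and none of its weak tangents is supported in a hyperplane. Weak tangents of thick measures are thick. In Lemmas 3.6–3.9, $\nu$ is a thick measure with support $E$, and $F_x(r)=\nu(B(x,r))$.

**Lemma 3.6.**

1. *There is $\beta\in(0,1)$ such that, for all $x\in E$, $r>0$ and unit vectors $u$, some $y\in E\cap B(x,r)$ has $|\langle y-x,u\rangle|\ge\beta r$.*
2. *Spheres and hyperplanes are $\nu$-null.*
3. *As $\sigma\to0$,*
$$\omega(\sigma):=\sup_{x\in E,\ L>0,\ |u|=1}\frac{\nu\{z\in B(x,2L):|\langle z-x,u\rangle|\le\sigma L\}}{\nu(B(x,L))}\to0 .$$

*Proof.* (1) If the claim fails for $\beta=1/j$ at $(x_j,r_j,u_j)$, blow up at $x_j$ with $\lambda_j=r_j/\sqrt j$. A subsequential limit is supported in a hyperplane.

(2) A sphere or hyperplane of positive mass has a density point. By (G), the tangent measures at that point are supported in the tangent hyperplane.

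(3) Otherwise, by (F1), some weak tangent gives positive mass to a hyperplane. This contradicts (2) for that weak tangent. ∎

By (2), each $F_x$ is continuous. Reciprocity now says that the *rank*
$$\operatorname{rk}(x,y)=F_x(|x-y|)$$
is a symmetric function on $E\times E$.

The next lemma is the main step. It shows that the direction of a close pair of points can be followed at all larger scales.

**Lemma 3.7.** *There is $\sigma>0$ with the following property. Let $x\ne x'$ be points of $E$, let $v=(x-x')/|x-x'|$, and let $L\ge|x-x'|/\sigma$. Then some $z\in E\cap B(x,2L)$ has $\langle z-x,v\rangle\ge\sigma L$.*

*Proof.* Let $\sigma<\beta/2$, and suppose that the conclusion fails for $x,x',L$. Rescale so that $L=1$ and $\nu(B(x,1))=1$. Put $h=|x-x'|\le\sigma$. We will use
$$|z-x'|^2=|z-x|^2+2h\langle z-x,v\rangle+h^2.\tag{5}$$
For $0<t<2$ let
$$Q_t=\{z\in E:\operatorname{rk}(x',z)\le F_x(t)\}.$$
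Since $F_{x'}$ is continuous and unbounded, $\nu(Q_t)=F_x(t)$. Therefore
$$\int_0^2\nu(B(x,t)\setminus Q_t)\,dt=\int_0^2\nu(Q_t\setminus B(x,t))\,dt.\tag{6}$$
The two sides count the neighbors lost and gained in moving from $x$ to $x'$.

*Neighbors lost.* Let $z\in(E\cap B(x,t))\setminus Q_t$. By symmetry of the rank,
$$\operatorname{rk}(z,x)\le F_x(t)<\operatorname{rk}(z,x'),$$
so $|z-x|<|z-x'|$. By (5) and our assumption, $-h/2<\langle z-x,v\rangle<\sigma$. Moreover,
$$F_x(t)<\operatorname{rk}(x',z)\le F_x(|z-x|+2h),$$
so $|z-x|\le t<|z-x|+2h$. By Fubini's theorem, the left side of (6) is at most $2h\,\omega(\sigma)$.

*Neighbors gained.* By Lemma 3.6(1) and our assumption, there is $w\in E\cap B(x,1)$ with $\langle w-x,v\rangle\le-\beta$. For $z\in B(w,\beta/2)$ we have $\beta/2\le|z-x|\le3/2$, and (5) gives $|z-x|^2-|z-x'|^2\ge h\beta/2$. Hence
$$|z-x|-|z-x'|\ge2\eta,\qquad\text{where }\eta=h\beta/12 .$$
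Let $z\in E\cap B(w,\beta/2)$ and $z'\in E\cap B(z,\eta)$. Then $B(z',|z'-x'|)\subset B(z,|z-x|)$. By symmetry of the rank, $\operatorname{rk}(x',z')\le\operatorname{rk}(x,z)$. Thus
$$z'\in Q_t\setminus B(x,t)\quad\text{whenever }|z-x|\le t<|z'-x|.\tag{7}$$

Let $\{p_i\}$ be a maximal $\eta$-separated subset of $E\cap B(w,\beta/4)$, and put $u_i=(p_i-x)/|p_i-x|$. Choose $q_i\in E\cap B(p_i,\eta/4)$ with $|\langle q_i-p_i,u_i\rangle|\ge\beta\eta/4$. The difference $|q_i-x|-|p_i-x|$ equals this inner product, up to an error of at most
$$\frac{|q_i-p_i|^2}{2|p_i-x|}\le\frac{\eta^2}{16\beta}\le\frac{\beta\eta}8 .$$
So the distances of $p_i$ and $q_i$ from $x$ differ by at least $\beta\eta/8$. Call the nearer point $z_i$ and the farther one $z_i'$.

Apply (7) with $z=z_i$. Every $z'\in E\cap B(z_i',\beta\eta/16)$ belongs to $Q_t\setminus B(x,t)$ for a set of $t\in(0,2)$ of length at least $\beta\eta/16$. These balls are disjoint, since they lie in the balls $U(p_i,\eta/2)$. By (G), their total mass is at least
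$$c_1\sum_i\nu(B(p_i,\eta))\ge c_1\,\nu(B(w,\beta/4))\ge c_2 .$$
So the right side of (6) is at least $c_3h$. The constants $c_1,c_2,c_3>0$ depend only on $\beta$, $b$ and $A$.

It follows that $c_3\le2\omega(\sigma)$, which is false for small $\sigma$. ∎

**Lemma 3.8.** *Some weak tangent of $\nu$ has a line in its support.*

*Proof.* Cover the unit sphere by sets $\Sigma_1,\dots,\Sigma_k$ of diameter at most $\sigma/4$. We claim that there are an index $i$ and a ball $V=U(x_0,\rho)$ centered on $E$ with the following property: every open ball inside $V$ and centered on $E$ contains two points of $E$ whose direction lies in $\Sigma_i$. Otherwise we could choose nested balls that exclude $\Sigma_1,\dots,\Sigma_k$ in turn. The center of the last one would be an atom.

Fix $v\in\Sigma_i$. Given $x\in E\cap V$ and $L>0$, apply Lemma 3.7 to pairs that tend to $x$ and have direction in $\Sigma_i$. Replacing their direction by $v$ changes the inner product by at most $\sigma L/2$. In the limit we obtain
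$$z\in E\cap B(x,2L)\quad\text{with}\quad\langle z-x,v\rangle\ge\sigma L/2 .$$

Starting from $x_0$, make $n$ such steps with $L=\rho/(4n)$. They all stay in $V$. Interpolate linearly and let $n\to\infty$. By the Arzelà–Ascoli theorem, we get a Lipschitz curve $\Gamma:[0,1]\to E$ with
$$\langle\Gamma(t)-\Gamma(t'),v\rangle\ge(\sigma\rho/8)(t-t')\qquad(t>t').$$
At some $t_0\in(0,1)$ the derivative $\Gamma'(t_0)$ exists, and it is nonzero. By (F1), any tangent measure at $\Gamma(t_0)$ has the line $\mathbb R\,\Gamma'(t_0)$ in its support. ∎

**Lemma 3.9.** *If $E$ contains a line $\ell$, then $\nu$ is a multiple of Lebesgue measure on $\mathbb R^m$.*

*Proof. Step 1: balls centered near $\ell$ have equal masses.* For $x\in\ell$, the function $F_x$ is continuous and strictly increasing, because $\ell\subset E$. Parametrize $\ell$ by arclength. Fix $s>0$, and let $\rho(t)$ be the value of $r_s$ at the point $t$. Symmetry of the rank gives
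$$\rho(t\pm\rho(t))=\rho(t).$$
The maps $t\mapsto t\pm\rho(t)$ are nondecreasing, since $\rho$ is $1$-Lipschitz. Hence so are their iterates $t\mapsto t\pm n\rho(t)$. Letting $n\to\infty$ shows that $\rho$ is both nondecreasing and nonincreasing.

So $F_x$ is one function $F$ for all $x\in\ell$. If $z\in E$ and $r\ge\operatorname{dist}(z,\ell)$, then some $x\in\ell$ has $|x-z|=r$. Symmetry gives
$$F_z(r)=F(r)\qquad(r\ge\operatorname{dist}(z,\ell)).\tag{8}$$

*Step 2: the growth is Euclidean.* Place the origin anywhere on $\ell$. Let $g:[0,\infty)\to\mathbb R$ be smooth, compactly supported, and constant near $0$. The function
$$\Phi(z)=\int g(|x-z|^2)\,d\nu(x)=-\int_0^\infty g'(\tau)F_z(\sqrt\tau)\,d\tau$$
is smooth. By (8), it is constant on $E\cap V$ for some open neighborhood $V$ of the origin. By Lemma 3.6(1), a smooth function that is constant on $E\cap V$ has zero gradient on $E\cap V$. By induction, all derivatives of $\Phi$ of positive order vanish at the origin.

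Put $\varphi(r)=g(r^2)$. The equation $\Delta\Phi(0)=0$ reads
$$\int_0^\infty(r^{m-1}\varphi')'\,r^{1-m}\,dF(r)=0 .$$
Here $r^{m-1}\varphi'$ can be any function in $C_c^\infty(0,\infty)$. So $r^{1-m}dF$ is a multiple of $dr$, and $F(r)=Cr^m$.

*Step 3: the measure is a cone.* Let $P$ be a homogeneous harmonic polynomial of degree $k\ge1$. Hobson's identity states that
$$P(\nabla)[g(|x|^2)]=2^kg^{(k)}(|x|^2)P(x).$$
Since $P(\nabla)\Phi(0)=0$, we get $\int g^{(k)}(|x|^2)P(x)\,d\nu(x)=0$ for all $g\in C_c^\infty(0,\infty)$. Therefore the continuous function
$$M_P(\tau)=\int_{B(0,\sqrt\tau)}P\,d\nu$$
is a polynomial on $(0,\infty)$. By Step 2, $|M_P(\tau)|\le C_P\,\tau^{(m+k)/2}$ for all $\tau>0$. A polynomial with this bound is a multiple of $\tau^{(m+k)/2}$. For $k=0$, the same conclusion is Step 2.

Thus $\nu$ and $\lambda^{-m}\nu(\lambda\,\cdot)$ give the same integral to every function $P\,\mathbf 1_{B(0,r)}$. Spherical harmonics span a dense subspace of the continuous functions on the sphere, so the two measures are equal.

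*Step 4: conclusion.* The origin was an arbitrary point of $\ell$. Composing dilations by $2$ and by $1/2$ about two points of $\ell$ shows that $\nu$ is invariant under translations along $\ell$. So every $z\in E$ lies on a line contained in $E$. Step 2 now gives $F_z(r)=C_zr^m$, and letting $r\to\infty$ gives $C_z=C$.

Hence $\nu$ is absolutely continuous. By Lebesgue differentiation, its density is $C/|B(0,1)|$ almost everywhere on $E$, and it is zero elsewhere. Since $\nu(B(0,r))=Cr^m$ for all $r$, the complement of $E$ is Lebesgue null. ∎

**Theorem 3.10.** *Every regular reciprocal measure on $\mathbb R^d$ has a flat weak tangent.*

*Proof.* Choose a weak tangent whose support spans a subspace of the least possible dimension $m$. It has no atoms, so $m\ge1$. As a measure on that subspace, it is thick. By Lemma 3.8, it has a weak tangent whose support contains a line. That weak tangent is again thick, so it is flat by Lemma 3.9. ∎

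### 3.4 Concentration of outlier scores

**Theorem 3.11 (Main theorem).** *Let $\mu$ be a probability measure on $\mathbb R^d$. Either CFOF is concentration free on $\mu$, or $\mu$ has a flat tangent measure at $\mu$-almost every point where it has regular growth.*

*Proof.* We begin with an argument for a sequence of measures, which will be used again in Theorem 3.13. Let $\varepsilon_j\to0$. Suppose that CFOF is $\varepsilon_j$-concentrated on a probability measure $\mu_j$ throughout a window $[\varrho_j,\varrho_j/\varepsilon_j]\subset(0,1)$. Put $s_j=\varrho_j/\sqrt{\varepsilon_j}$, so that $s_j\to0$. By Lemma 2.3(2), the hubness $H_j$ of $\mu_j$ satisfies $H_j(ts_j)\to0$ for every $t>0$.

For integers $M\ge2$ and large $j$, define
$$\Lambda_{j,M}(x)=\frac1{s_j^2}\int_{1/M}^M\int_{U(x,\,r_{Ms_j}(x))}\big(N_{ts_j}(z)-ts_j\big)_+\,d\mu_j(z)\,dt,$$
where radii and counts refer to $\mu_j$. By Lemma 2.3(1), each $z$ lies in $U(x,r_{Ms_j}(x))$ for a set of $x$ of mass at most $\gamma Ms_j$. Hence
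$$\int\Lambda_{j,M}\,d\mu_j\le\gamma M\int_{1/M}^Mt\,H_j(ts_j)\,dt\to0.\tag{9}$$

*Claim. Suppose that $\Lambda_{j,M}(x_j)\to0$ for every $M$, and that $\nu_j=s_j^{-1}\mu_j(x_j+\lambda_j\,\cdot)$ converges to a regular measure $\nu$. Then $\nu$ has a flat weak tangent.*

To see this, let $L>1$ and choose $M>\max\{L,\nu(B(0,L))\}$. For large $j$ we have $\nu_j(B(0,L))<M$, which means $\lambda_jL<r_{Ms_j}(x_j)$. The integral in Lemma 3.4 is then at most $\Lambda_{j,M}(x_j)$. So $\nu$ is hub free, and Theorems 3.5 and 3.10 prove the claim.

Now suppose that CFOF is not concentration free on $\mu$. Then the above applies with $\mu_j=\mu$. By (9), along a subsequence we have $\Lambda_{j,M}(x)\to0$ for every $M$ and $\mu$-a.e. $x$. Fix such an $x$ at which $\mu$ has regular growth and Lemma 3.2 holds.

The radii $\lambda_j=r_{s_j}(x)$ are positive and tend to zero. With $x_j=x$, we have $1\le\nu_j(B(0,1))\le A2^b$ for large $j$. By (F1), a subsequence converges to some $\nu\in\operatorname{Tan}(\mu,x)$, which is regular by Lemma 3.2. By the claim, $\nu$ has a flat weak tangent. By Lemma 3.2 again, that weak tangent belongs to $\operatorname{Tan}(\mu,x)$. ∎

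**Corollary 3.12.** *Let $\alpha>0$ be a non-integer. Suppose that*
$$0<\liminf_{r\to0}\frac{\mu(B(x,r))}{r^\alpha}\le\limsup_{r\to0}\frac{\mu(B(x,r))}{r^\alpha}<\infty$$
*on a set of positive measure. Then CFOF is concentration free on $\mu$.*

*Proof.* At these points (G) holds with $a=b=\alpha$. A flat tangent measure there would have dimension $\alpha$. ∎

Marstrand's theorem follows. Suppose that an $\alpha$-density, with $\alpha>0$, exists and is positive and finite on a bounded set of positive measure. Restrict the measure to that set and normalize it. The density still exists almost everywhere, so CFOF concentrates by Theorem 2.4. By Corollary 3.12, $\alpha$ is an integer.

We now turn to finite datasets, where growth can be regular only above a smallest scale.

**Theorem 3.13.** *Suppose that $[a,b]$ contains no integer. There is $\varepsilon=\varepsilon(d,a,b,A)\in(0,1)$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$ whose support has finite diameter $\Delta$, and let $r_0\ge0$. Assume that (G) holds at every point of the support for all positive radii in $[r_0,\Delta]$. Put*
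$$s_0=\sup_{x\in\operatorname{supp}\mu}\mu(B(x,r_0)).$$
*Then CFOF is $\varepsilon$-concentration free on $(s_0,1)$.*

*Proof.* Otherwise we obtain measures $\mu_j$ and windows as in the previous proof, with $\varrho_j>s_{0,j}$. By (9), we can choose $x_j\in\operatorname{supp}\mu_j$ with
$$\sum_M2^{-M}\min\{1,\Lambda_{j,M}(x_j)\}\to0 .$$
Let $\lambda_j=r_{s_j}(x_j)$, so that $r_{0,j}<\lambda_j\le\Delta_j$. If $r_{0,j}>0$, then (G) gives $s_j\le A(\lambda_j/r_{0,j})^bs_{0,j}$. Since $s_{0,j}/s_j\to0$, it follows that $r_{0,j}/\lambda_j\to0$. For large $j$, condition (G) also gives $1\le A(2\Delta_j/\lambda_j)^bs_j$, so $\Delta_j/\lambda_j\to\infty$.

The measures $\nu_j=s_j^{-1}\mu_j(x_j+\lambda_j\,\cdot)$ therefore satisfy (G) on their supports, on ranges of radii that exhaust $(0,\infty)$. They also satisfy $1\le\nu_j(B(0,1))\le A2^b$. By (F1) and (F2), a subsequence has a regular limit with constants $a,b,A$. By the claim, this limit has a flat weak tangent. Its dimension is an integer in $[a,b]$, a contradiction. ∎

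After decreasing $\varepsilon$, the theorem also holds for hard-CFOF. Indeed, $\mathrm{CFOF}_\varrho\ge\varrho/\gamma$, so rounding changes a score by a factor of at most $1+\gamma/(n\varrho)$. Since $s_0\ge1/n$, this factor is at most $1+\gamma\sqrt\varepsilon$ on the subwindow $[\varrho_0/\sqrt\varepsilon,\varrho_0/\varepsilon]$.

For example, draw $n$ points from a compactly supported measure whose balls have mass uniformly comparable to $r^\alpha$, with $\alpha\notin\mathbb N$. Apply Chernoff's bound at each sample point and each dyadic radius above $r_0=(C\log n/n)^{1/\alpha}$. With probability tending to one, the sample satisfies (G) with $a=b=\alpha$ and with $A$ independent of $n$. So hard-CFOF is $\varepsilon$-concentration free over all neighborhood sizes $n\varrho\ge C'\log n$, with $\varepsilon$ independent of $n$.

### 3.5 Behavior on self-similar data

**Theorem 3.14.** *Let $S\subset\mathbb R^d$ be the attractor of finitely many contracting similarities, and suppose that $S$ is not a single point.*

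1. *Assume the open set condition, and let $\mu$ be normalized Hausdorff measure on $S$ in its dimension $\alpha$. If $S$ lies in an affine subspace of dimension $\alpha$, then CFOF concentrates. In every other case it is concentration free.*
2. *If the first-level copies of $S$ are disjoint, then CFOF is concentration free on every self-similar measure on $S$ with positive weights.*

*Proof.* (1) Balls centered on $S$ have mass comparable to $r^\alpha$ [6]. If $S$ lies in an $\alpha$-plane, then $\mu$ is a normalized restriction of Lebesgue measure on that plane, and Theorem 2.4 applies.

In general, each small ball $B(x,r)$ centered on $S$ contains a similar copy of $S$ of diameter at least $cr$. By compactness and (F1), the support of every tangent measure contains a similar copy of $S$. A flat tangent measure has dimension $\alpha$, so it can exist only if $S$ lies in an $\alpha$-plane. Now apply Theorem 3.11.

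(2) Let $p_i$ be the weights and $c_i$ the contraction ratios. For $x\in S$, the set $S\cap B(x,r)$ lies between two cylinders that contain $x$ and have diameters comparable to $r$. So (G) holds with $a$ and $b$ equal to the minimum and maximum of $\log p_i/\log c_i$.

The smaller cylinder is at distance at least $cr$ from the rest of $S$. Hence the support of each tangent measure has a nonempty bounded part at positive distance from the remainder. No flat measure has this property, and Theorem 3.11 applies. ∎

Thus CFOF is concentration free on the Cantor set, the Koch curve and the Sierpiński carpet. It is also concentration free on the Sierpiński tetrahedron, although that set has integer dimension $2$.

## 4 On the role of the hypotheses

We show that the results need windows of resolutions (Section 4.1), a bound on the ambient dimension (Section 4.2), and more than a non-integer local dimension (Section 4.3).

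### 4.1 A single resolution is not enough

Take the natural measure on the Cantor set of ratio $1/4$. Map it to the unit circle by $t\mapsto e^{it}$, and average the result with its antipodal image. Call this measure $\tau$. Replace each generation-$n$ interval of the Cantor set by a copy of $\tau$ of mass $2^{-n}$, placed on the circle that has the interval as a diameter.

The resulting measure satisfies (G) at all radii up to its diameter, with $a=b=1/2$ and with $A$ independent of $n$. The circles are separated by more than their diameter, so $N_{2^{-n}}(x)=2^{-n}$ on the support. For $s<2^{-n}$, the points near the antipode of $x$ do not list $x$, so $N_s(x)<2^{-n}$. Hence $\mathrm{CFOF}_{2^{-n}}$ is exactly constant.

### 4.2 The effect of the ambient dimension

Consider the $2^d$ points $(\pm4^{-1},\dots,\pm4^{-d})$. Their empirical measure satisfies (G) with $a=b=1/2$, $r_0=4^{-d}$ and an absolute constant $A$. There are no ties, and the isometries of the set act transitively on it. So CFOF is constant at every resolution.

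For these constants, Theorem 3.13 therefore requires $\varepsilon\le2^{-d}$. The coordinates here have kurtosis one, which is the exceptional case of [1].

### 4.3 Local dimension is not enough

**Theorem 4.1.** *For each $\alpha\in(0,1)$ there is a probability measure on $\mathbb R$ on which CFOF concentrates, although $\log\mu(B(x,r))/\log r\to\alpha$ for $\mu$-a.e. $x$.*

*Proof.* Put $\kappa=1/\alpha-1$, and let $[0,1]$ be generation $1$. For $j\ge2$, divide each interval of generation $j-1$ into $j$ equal slots. Shrink each of the first $\lfloor\sqrt j\rfloor$ slots about its center by the factor $j^{-\kappa\sqrt j}$. The resulting intervals form generation $j$, and each receives mass $m_j=1/j!$. Let $I_j(x)$ be the one containing $x$. Under $\mu$, the successive slot numbers are independent and uniform.

The $j$th increment of $\log(1/|I_j|)$ has mean $(1+\kappa+o(1))\log j$ and variance $O(\sqrt j\log^2j)$. Kolmogorov's strong law gives
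$$\log(1/|I_j|)\sim\alpha^{-1}\log j!\quad\text{almost surely.}$$
By the Borel–Cantelli lemma, for all large $j$ at least one of the slots chosen at steps $j+1$ and $j+2$ is neither first nor last. Then
$$B(x,|I_{j+2}|)\subset I_j\subset B(x,|I_j|).$$
Since $\log(j+2)!\sim\log j!$, the local dimension is $\alpha$.

Given a small $s$, choose $j$ with $\sqrt j\,m_j\le s<\sqrt{j-1}\,m_{j-1}$. With probability $1-O(j^{-1/2})$, the interval $I_{j-1}(x)$ is the middle one of $2\lceil3\sqrt j\rceil+1$ consecutive unshrunk siblings. Put $\theta=m_{j-1}/|I_{j-1}|$. Every subinterval of the union of these siblings has mass $\theta$ times its length, up to an error of $2m_j$.

Define $t$ by $2\theta t=s-3m_j$. For each $y\in B(x,t)$, the ball $B(y,t)$ lies in that union and has mass less than $s$. So
$$N_s(x)\ge\mu(B(x,t))\ge s-5m_j\ge(1-5/\sqrt j)\,s.$$
Hence $H(s)\to0$, and Lemma 2.3 applies. ∎

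## 5 Conclusions

High dimensionality is not the only thing that keeps CFOF scores apart. At fine resolution they concentrate on manifolds of every dimension, but they remain spread on regular data that have no flat tangents. Reverse neighbor counts thus detect non-integer dimension from the order of the distances alone. For outlier detection, this means that a persistent spread of scores may reflect the geometry of perfectly self-similar data rather than anomalies.

Two questions remain open. Our constants come from compactness, and we have no explicit lower bound on $\varepsilon$. Also, for general measures we obtain one flat tangent at almost every point of regular growth. We do not know whether concentration forces flatness at most scales.
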